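# Limits on the Exploitation of Clustering and History Information in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which the learner receives a clustering of the arms, of unknown quality, together with historical observations. The *regret profile* of an algorithm is its worst-case regret as a function of which cluster holds the best arm and how far that cluster overlaps the others. We determine all achievable profiles, up to universal constant factors and an additive $\sqrt T$, for all cluster sizes and history sizes. A lower bound shows that no algorithm does better than some *plan*, which gives each cluster an accuracy and a loss budget. A new algorithm, HCB, realizes every plan.

Three consequences follow. Under tight clustering, a suboptimal cluster of $m$ arms costs as much as $\sqrt m$ unrelated arms. Hedging between using and ignoring the clustering costs the fourth root of the ratio of the average to the smallest cluster size. Finally, a history too small to change the minimax rate can cut the cost of hedging from polynomial to logarithmic.

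## 1 Introduction

Bandit algorithms seldom start from nothing. Products come sorted into categories, web servers into regions and drug doses into ranges, and past rewards are usually on record. Bouneffouf, Parthasarathy, Samulowitz and Wistuba (2019) asked how to make the best use of such input. They wanted an algorithm that profits from a good clustering without being harmed by a bad one.

Their two-level algorithm HUCBC has a gap-dependent bound in which each suboptimal cluster counts as one arm. The bound assumes that the clustering is *tight*: every arm of the optimal cluster is better than every arm outside it. Their META algorithm hedges between HUCBC and an algorithm that ignores the clusters. They left open whether HUCBC has an instance-independent bound involving only the number of clusters and the size of the optimal one.

We ask how far any algorithm can take this program. A single minimax number cannot answer the question, because the usual hard instances are already limits of tight ones. A clustering helps in a different way. It allows a better guarantee when the optimal cluster is small or well covered by history, at the price of a worse guarantee when the clustering is wrong. We determine this whole trade-off.

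As an example, take a cluster of two arms and a cluster of $K_2$ arms, and insist on regret $O(\sqrt T)$ whenever the small cluster is optimal and the clustering is tight. Now suppose that the best arm lies in the large cluster, whose other arms may be up to $\eta$ worse than those of the small one. Put $q=\min\{K_2,\eta\sqrt T\}$. Without history, the best possible regret is of order $\sqrt{K_2T(1+q)}$. With $T$ historical observations spread evenly over the large cluster, it is of order $\sqrt{K_2T\log(2+q)}$.

## 2 Related Work

Clustered arms were studied by Pandey, Chakrabarti and Agarwal (2007), and historical observations by Shivaswamy and Joachims (2012). Jedor, Louëdec and Perchet (2019) call tight clustering *strong dominance*. They derive its asymptotic instance-dependent lower bound and observe that it leaves the minimax rate $\sqrt{KT}$ unchanged.

For $C$ clusters and an optimal cluster of size $K^*$, Carlsson, Dubhashi and Johansson (2021) give the bounds $O(\sqrt{(K^*+C(1+\gamma))T\log T})$ and $\Omega(\sqrt{(K^*+C)T})$. Here $\gamma$ is a ratio of cluster width to separation, and it is unbounded over tight instances. Gore and Chaporkar (2025) treat clusters of known width. For history without clusters, Cheung and Lyu (2024) and Sentenac, Lee and Szepesvári (2025) find the minimax regret up to logarithmic factors.

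The closest result is due to Lattimore (2015). For unrelated arms without history, he shows that worst-case regrets $\tau_k$ against the individual arms are achievable essentially when $\tau_k\gtrsim\sum_{l\ne k}T/\tau_l$ for all $k$. His hard instances already imply that hedging cannot always be free, and Step 2 of our lower bound adapts them. Related trade-offs arise in model selection (Agarwal et al. 2017; Marinov and Zimmert 2021).

Beyond these works, we provide 1) the frontier under tight clustering, whose form differs from Lattimore's, 2) its joint extension to every degree of overlap, 3) its dependence on arbitrary history sizes, and 4) one algorithm that attains all of it with no logarithmic loss.

HCB borrows several ingredients. Shifting an index downward by an arm-dependent amount comes from Lattimore's unbalanced version of MOSS (Audibert and Bubeck 2009). A bonus proportional to $1/n$ appears in Simchi-Levi, Zheng and Zhu (2022). Geometric stages that pass on an arm drawn from the play frequencies are used by Zhu and Nowak (2020) and, to remove logarithms, by Ji et al. (2026). Loss budgets against a baseline appear in conservative bandits (Wu et al. 2016) and in Sentenac et al. (2025).

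## 3 Problem Setting

**Classical Bandit:** There are $K$ arms, partitioned into clusters $A_1,\dots,A_C$ of sizes $K_1,\dots,K_C$, where $C\ge2$. Arm $k$ lies in cluster $c(k)$. Its rewards are i.i.d. in $[0,1]$ with mean $\theta_k$, independently of the other arms. Before play begins, the learner sees a fixed number $H_k\ge0$ of rewards of arm $k$.

The learner knows the horizon $T$ and may randomize. With $\theta^*=\max_k\theta_k$ and $n_k(T)$ the number of online plays of arm $k$, the expected regret is $\sum_k(\theta^*-\theta_k)\,\mathbb E[n_k(T)]$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Regret Profile:** For $\eta\in[0,1]$, let $\mathcal I_i(\eta)$ be the set of instances in which $A_i$ contains a best arm and
$$\theta_l\le\theta_k+\eta\qquad\text{for all }k\in A_i,\ l\notin A_i .$$
Let $R_i(\eta)$ be the supremum of an algorithm's expected regret over $\mathcal I_i(\eta)$. It is nondecreasing in $\eta$.

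The case $\eta=1$ is adversarial clustering, and $\eta=0$ is tight clustering with ties allowed. Ties do not affect $R_i(0)$, since they can be broken by an arbitrarily small change in total variation.

**Plans:** For $x>0$ define
$$N_i(x)=\frac1{x^2}\sum_{k\in A_i}e^{-H_kx^2},\qquad N_i(\infty)=0 .$$
Informally, this is the number of plays needed to examine cluster $i$ to accuracy $x$. For $a\ge1$,
$$N_i(ax)\le a^{-2}N_i(x),\qquad \min\{\eta,ax\}N_i(ax)\le a^{-1}\min\{\eta,x\}N_i(x).\tag{1}$$

A *plan* gives each cluster an accuracy $x_i\in[T^{-1/2},\infty]$ and a finite budget $b_i$ such that
$$\sum_iN_i(x_i)\le T,\qquad b_i\ge\sqrt{N_i(x_i)}\quad\text{for all }i.\tag{2}$$
The profile of the plan is
$$\Phi_i(\eta)=\min\Big\{T,\ T\,x_i(\eta)+\sum_jb_j\Big\},\qquad x_i(\eta)=\min\big\{x\ge x_i:\ \min\{\eta,x\}N_i(x)\le b_i\big\}.\tag{3}$$

## 4 Lower Bound for Classical Bandit

**Theorem 1 (Every Algorithm Has a Plan).** *For every algorithm there is a plan such that*
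$$R_i(\eta)+\sqrt T\ \gtrsim\ \Phi_i(\eta)\qquad\text{for all }i\text{ and all }\eta\in[0,1].$$

**Intuition behind Theorem 1:** To guarantee regret $Tx$ when cluster $j$ is optimal, an algorithm must give that cluster about $N_j(x)$ plays whenever it might be optimal. First, when all arms are equal, these plays must fit into the horizon. Second, lowering the whole cluster by $N_j(x)^{-1/2}$ goes unnoticed during these plays, which then cost $\sqrt{N_j(x)}$. Third, if the guarantee must survive overlap $\eta$, the algorithm cannot dismiss a cluster that has been lowered by $\min\{\eta,x\}$. The plays then cost $\min\{\eta,x\}N_j(x)$.

*Proof.* Step 1 bounds from below the probability that an arm is examined, and derives the time constraint. Steps 2 and 3 establish the two costs. Step 4 reads off the plan. All instances are Bernoulli.

Put $z_j(\eta)=4(R_j(\eta)+\sqrt T)/T$, and call $(j,\eta)$ *relevant* if $z_j(\eta)\le1/8$. Let $\mathcal J$ be the set of $j$ for which $(j,0)$ is relevant. For a relevant pair and $k\in A_j$, write
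$$z=z_j(\eta),\qquad m=\lceil z^{-2}\rceil\le 2z^{-2}\le T/2,\qquad w_k=e^{-18H_kz^2}.$$
Let $c_0=e^{-36}/4$ and $\kappa=c_0^{-1/2}$. Since $\kappa^2\ge7\cdot18$,
$$N_j(\kappa z)\le c_0z^{-2}\sum_{k\in A_j}w_k^7\le c_0z^{-2}\sum_{k\in A_j}w_k.\tag{4}$$

**Step 1:** Let $(j,\eta)$ be relevant. Let $Q$ be an instance in which all means are at most $1/2$ and all arms of $A_j$ have mean $1/2-\epsilon$, where $0\le\epsilon\le\min\{\eta,z\}$. We claim that
$$Q[n_k(T)\ge m]\ge c_0w_k\qquad\text{for all }k\in A_j.\tag{5}$$

Obtain $P$ from $Q$ by raising $\theta_k$ to $1/2+z$. Then $P\in\mathcal I_j(\eta)$, and every other arm has gap at least $z$. Hence $R_j(\eta)\ge(zT/2)\,P[n_k(T)<m]$, which gives $P[n_k(T)\ge m]\ge1/2$.

The event $\{n_k(T)\ge m\}$ depends on the rewards of arm $k$ only through its history and its first $m$ online rewards. The $\chi^2$-divergence of one such reward is $(z+\epsilon)^2/(1/4-\epsilon^2)\le18z^2$. Applying Cauchy–Schwarz to the likelihood ratio of these $H_k+m$ rewards gives
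$$\tfrac14\le Q[n_k(T)\ge m]\,(1+18z^2)^{H_k+m}\le Q[n_k(T)\ge m]\;e^{36}/w_k .$$
This proves (5).

By (4) and (5), cluster $j$ receives at least $N_j(\kappa z)$ plays in expectation under $Q$. Taking all means equal to $1/2$ yields
$$\sum_{j\in\mathcal J}N_j(\kappa z_j(0))\le T.\tag{6}$$

**Step 2:** Fix $i$. For each $j\in\mathcal J\setminus\{i\}$, choose any $\eta_j$ such that $(j,\eta_j)$ is relevant, and give all arms of $A_j$ the mean $1/2-\min\{\eta_j,z_j(\eta_j)\}$. Give all remaining arms the mean $1/2$. This instance lies in $\mathcal I_i(0)$, and Step 1 applies to each of these $j$. Therefore
$$R_i(0)\ge\sum_{j\in\mathcal J\setminus\{i\}}\min\{\eta_j,z_j(\eta_j)\}\,N_j(\kappa z_j(\eta_j)).\tag{7}$$

**Step 3:** Fix $i$ again. We show that
$$R_i(0)\gtrsim\sum_{j\in\mathcal J\setminus\{i\}}\sqrt{N_j(\kappa z_j(0))}.\tag{8}$$
For each $j$ in this sum, take $z$, $m$ and $w_k$ for the pair $(j,0)$. We have
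$$\sum_{k\in A_j}w_k^7=\int_0^17w^6\,\big|\{k\in A_j:w_k\ge w\}\big|\,dw .$$
So there is $w\in(0,1]$ for which the set $J=\{k\in A_j:w_k\ge w\}$ has size $M\ge1$ and $7w^6M\ge\sum_{k\in A_j}w_k^7$. Give the arms of $J$ the mean $1/2-\epsilon$, where
$$\epsilon=\frac{c_0zw^2}{8\sqrt M}.$$
Do this for every $j$ in the sum, and give all other arms the mean $1/2$. The resulting instance $Q$ lies in $\mathcal I_i(0)$.

Now fix one $j$, and obtain $Q'$ from $Q$ by restoring the arms of its set $J$ to mean $1/2$. Let
$$F=\min\Big\{1,\ \frac1{mM}\sum_{k\in J}n_k(T)\Big\}\ \ge\ \frac1M\sum_{k\in J}\mathbf 1\{n_k(T)\ge m\}.$$
By (5), $\mathbb E_{Q'}F\ge c_0w$.

The variable $F$ is determined by the history and the interaction up to the $mM$-th play in $J$, or up to time $T$ if that comes first. One reward from $J$ has Kullback–Leibler divergence at most $\epsilon^2/(1/4-\epsilon^2)\le5\epsilon^2$. For $k\in J$ we have $H_kz^2\le\log(1/w)\le1/w$, and also $mz^2\le2/w$. By the chain rule, the laws of the stopped interaction satisfy
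$$\mathrm{KL}(Q'\|Q)\le5\epsilon^2\Big(\sum_{k\in J}H_k+mM\Big)\le\frac{15M\epsilon^2}{wz^2}\le\frac{c_0^2w^2}4 .$$
Pinsker's inequality gives $\mathbb E_QF\ge c_0w/2$. Under $Q$, the plays in $J$ therefore cost at least
$$\epsilon\,mM\,\frac{c_0w}2\ \gtrsim\ \frac{\sqrt{w^6M}}z\ \gtrsim\ \sqrt{N_j(\kappa z)},$$
where the last step uses (4). Summing over $j$ proves (8).

**Step 4:** For $j\notin\mathcal J$ set $x_j=\infty$ and $b_j=0$. For $j\in\mathcal J$ set
$$x_j=\kappa z_j(0),\qquad b_j=\sqrt{N_j(x_j)}+\sup_{\eta:\,(j,\eta)\text{ relevant}}\min\{\eta,\kappa z_j(\eta)\}\,N_j(\kappa z_j(\eta)).$$
Since $\kappa z_j(\eta)\ge x_j$, (1) and (6) give $b_j\le\sqrt T+Tx_j$. By (6), this is a plan.

If $(i,\eta)$ is not relevant, then $R_i(\eta)+\sqrt T>T/32\ge\Phi_i(\eta)/32$.

If it is relevant, then $i\in\mathcal J$, and $x_i(\eta)\le\kappa z_i(\eta)$ by the choice of $b_i$. Hence $Tx_i(\eta)+b_i\lesssim R_i(\eta)+\sqrt T$. The $\eta_j$ in (7) are chosen separately for each $j$, so (7) and (8) give $\sum_{j\ne i}b_j\lesssim R_i(0)\le R_i(\eta)$. ∎

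## 5 HCB for Classical Bandit

HCB (History and Cluster Budgets) takes a plan as input. It runs in stages $s=S,S-1,\dots,0$, where $S=\lceil\log_4T\rceil$, so that $s$ counts the stages still to come. Put
$$L_s=4^{S-s}\in[4^{-s}T,\,4^{1-s}T),\qquad y_{j,s}=\min\{1,3^sx_j\}.$$
Cluster $j$ is *active* in stage $s$ if $y_{j,s}<1$. In that case we write $N_{j,s}=N_j(y_{j,s})$. By (1) and (2), the active clusters satisfy
$$\sum_jN_{j,s}\le9^{-s}T\le L_s,\qquad\sqrt{N_{j,s}}\le3^{-s}b_j,\qquad y_{j,s}^{-2}\le9^{-s}T.\tag{9}$$

**Historical Information:** Each stage contains *search plays*, which are chosen by an index. Let arm $k$ lie in an active cluster, and put $y=y_{c(k),s}$. Let $Y_k(n)$ be the sum of its historical rewards and the rewards of its first $n$ search plays in the current stage. After $n$ such plays, its index is
$$U_k(n)=\frac{Y_k(n)+1/y}{H_k+n}-3y ,$$
or $+\infty$ if $H_k+n=0$. Every stage reuses the whole history.

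**Clustering Information:** HCB keeps an incumbent arm $a_s$. It records each cluster's losses against the incumbent as a debt, and closes the cluster when the debt exceeds its budget. An active cluster $j$ is *charged* in stage $s$ if $j\ne c(a_s)$ and $y_{j,s}^2N_{j,s}\ge1$. This exempts the incumbent's own cluster, and any cluster that the history already covers well.

> **Algorithm 1: HCB**
>
> Initially every cluster is open, with debt $D_j=0$. The incumbent and the challenger are arbitrary arms. For $s=S,\dots,0$, do the following, halting after $T$ plays in total.
>
> 1. *Compare.* Play the incumbent and the challenger $L_s$ times each. The score of either arm $k$ is the average of its $L_s$ new rewards minus $y_{c(k),s}$. The higher-scoring arm becomes the incumbent $a_s$, and $\lambda_s$ is its score.
> 2. *Search.* Repeat $L_s$ times. Find the arm $k$ of largest index among the open active clusters.
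>    - If it exists and its index is at least $\lambda_s$, make a search play of $k$ and observe its reward $r$. If $j=c(k)$ is charged, add $\lambda_s-r$ to $D_j$, and close $j$ permanently if $D_j>b_j$.
>    - Otherwise make a *default play* of $a_s$ and ignore the reward.
> 3. *Draw.* Choose one of these $L_s$ rounds uniformly at random. Its arm is the new challenger $a'_s$.

**Regret Analysis:** HCB is not told the overlap, yet it attains the whole profile of its plan.

**Theorem 2 (Every Plan Is Achievable).** *For every plan, HCB satisfies $R_i(\eta)\lesssim\Phi_i(\eta)$ for all $i$ and all $\eta\in[0,1]$.*

**Intuition behind Theorem 2:** Relative to the incumbent, a suboptimal cluster loses at most about its budget. The optimal cluster runs up debt slowly, so it is likely to stay open until it has been examined to accuracy $x_i(\eta)$. Because of the penalty in the score, the incumbent tends to come from a cluster that is examined about as finely or more so. This is what makes it safe to leave that cluster uncharged.

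We use two standard inequalities.

**Fact 3 (Hoeffding; Ville).** *A centered random variable $d$ confined to an interval of length 1 satisfies $\mathbb Ee^{td}\le e^{t^2/8}$. A nonnegative supermartingale satisfies $\Pr[\sup_nM_n\ge v]\le\mathbb E[M_0]/v$. Hence, if $d_t$ are martingale differences, each conditionally confined to an interval of length 1, then for $\gamma,v>0$,*
$$\Pr\Big[\sup_n\sum_{t\le n}(d_t-\gamma)\ge v\Big]\le e^{-8\gamma v}.\tag{10}$$

*Proof of Theorem 2.* Step 1 controls the indices at all levels simultaneously. This is needed because the level $\lambda_s$ depends on the history. Step 2 shows that the optimal cluster is rarely closed early. Step 3 deduces that the incumbent is good, and Step 4 adds up the regret.

Fix an instance in $\mathcal I_i(\eta)$ and a best arm $k^*\in A_i$. The regret is at most $T$, so we may assume $x_i<\infty$. We bound the regret of the complete schedule, which has at least $T$ rounds. Let $\sigma\ge0$ be the least integer with $3^\sigma x_i\ge x_i(\eta)$, so that $3^\sigma x_i\le3x_i(\eta)$.

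For each arm and stage, draw in advance an infinite sequence of rewards for its search plays. Let $\mathcal T$ denote these sequences together with the history. Let $\xi_s$ be the larger absolute error of the two averages in the comparison of stage $s$. The comparison uses fresh rewards, so
$$\mathbb E[\xi_s^4\mid\mathcal T]^{1/4}\lesssim L_s^{-1/2}\le2^sx_i.\tag{11}$$

**Step 1:** For an arm $k$ of a cluster that is active in stage $s$, put $y=y_{c(k),s}$ and
$$V_{k,s}=\Big(\frac4y+\sup_{n\ge0}\big[Y_k(n)-(\theta_k+y)(H_k+n)\big]\Big)_+ .$$
We claim that for every $\ell\le1$, if the $n$-th search play of $k$ in stage $s$ is made at an index of at least $\ell$, then
$$n\,(\ell-\theta_k+2y)\le V_{k,s}.\tag{12}$$
Let $g=\ell-\theta_k+2y$. We may assume $g>0$. The condition on the index gives
$$Y_k(n-1)-(\theta_k+y)(H_k+n-1)+1/y\ \ge\ g\,(H_k+n-1)\ \ge\ g\,(n-1),$$
and this also holds if $H_k+n-1=0$. Adding $3/y\ge g$ proves (12).

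By Fact 3, each reward $r$ of arm $k$ satisfies $\mathbb Ee^{2y(r-\theta_k-y)}\le e^{-y^2}$. So $\exp(2y[Y_k(n)-(\theta_k+y)(H_k+n)])$ is a supermartingale in $n$, with initial mean at most $e^{-H_ky^2}$. It follows that $\Pr[V_{k,s}>v]\le e^{8-H_ky^2-2yv}$ for $v\ge0$, and hence
$$\mathbb EV_{k,s}\lesssim e^{-H_ky^2}/y,\qquad\mathbb EV_{k,s}^2\lesssim e^{-H_ky^2}/y^2 .$$

Put $W_{j,s}=\sum_{k\in A_j}V_{k,s}$ and $B_s=\sum_{j\text{ active}}W_{j,s}/y_{j,s}$. Both are functions of $\mathcal T$. For fixed $s$, the $V_{k,s}$ are independent. Together with (9), this gives
$$\mathbb EW_{j,s}\lesssim y_{j,s}N_{j,s},\qquad\operatorname{Var}W_{j,s}\lesssim N_{j,s},\qquad\|B_s\|_2\lesssim9^{-s}T.\tag{13}$$

Finally, if cluster $i$ is active in stage $s$, let $X_s=(\theta^*-3y_{i,s}-\inf_nU_{k^*}(n))_+$. If $X_s>v>0$, then some partial sum of $\theta^*-r-v$ over the rewards of $k^*$ exceeds $1/y_{i,s}$. By (10), this has probability at most $e^{-8v/y_{i,s}}$. Therefore
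$$\|X_s\|_4\lesssim3^sx_i.\tag{14}$$

**Step 2:** We show that for $\sigma\le u\le S$,
$$\Pr[\text{cluster }i\text{ is closed by the end of stage }u]\lesssim9^{\sigma-u}.\tag{15}$$
Consider a stage $s\ge u$ in which $i$ is active, and write $y=y_{i,s}$ and $N=N_{i,s}$. The debt $D_i$ can change only if $y^2N\ge1$, so assume this. Then $\|W_{i,s}\|_2\lesssim yN$ by (13). Put
$$\gamma=N^{-1/2}\le y,\qquad\alpha=\min\Big\{1,\frac{\eta+\xi_s+\gamma}y\Big\}\le\frac{\min\{\eta,y\}+\xi_s+\gamma}{y}.$$

Suppose that $i$ is charged. Then $a_s\notin A_i$, so every $k\in A_i$ satisfies $\lambda_s-\theta_k\le\eta+\xi_s$. At any moment of the stage, the number $n_k$ of search plays of $k$ made so far in the stage satisfies
$$n_k(\lambda_s-\theta_k+\gamma)\le\alpha V_{k,s}.\tag{16}$$
Indeed, this is trivial unless $n_k\ge1$ and $\lambda_s-\theta_k+\gamma>0$. In that case $\lambda_s-\theta_k+2y$ exceeds both $y$ and $\lambda_s-\theta_k+\gamma$. Hence $\lambda_s-\theta_k+\gamma\le\alpha(\lambda_s-\theta_k+2y)$, and (12) applies with $\ell=\lambda_s$.

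Let $Z\ge0$ be the largest partial sum of $\theta_k-r-\gamma$ over the search plays of cluster $i$ in this stage. By (10), $\|Z\|_2\lesssim\sqrt N$. Each increment of the debt is
$$\lambda_s-r=(\lambda_s-\theta_k+\gamma)+(\theta_k-r-\gamma).$$
So by (16), throughout the stage, $D_i$ exceeds its value at the start of the stage by at most $\alpha W_{i,s}+Z$. The same is trivially true if $i$ is not charged.

By (11) and $L_s^{-1/2}\le\gamma$,
$$\|\alpha W_{i,s}+Z\|_2\lesssim\min\{\eta,y\}N+\sqrt N\lesssim3^{\sigma-s}b_i .$$
The last step uses (1), (3), (9) and $y\ge3^{s-\sigma}x_i(\eta)$. Summing over $s\ge u$, the running maximum of $D_i$ up to the end of stage $u$ has $L^2$ norm $\lesssim3^{\sigma-u}b_i$. Since $b_i>0$, Markov's inequality for its square gives (15).

**Step 3:** Define $g_s(k)=\theta^*-\theta_k+y_{c(k),s}\in[0,2]$ and $G_s=g_s(a_s)$. We show that
$$\mathbb EG_s\lesssim3^sx_i(\eta).\tag{17}$$
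The score of an arm $k$ is within $\xi_s$ of $\theta^*-g_s(k)$, and $g_s\le g_{s+1}$. Hence
$$|\theta^*-G_s-\lambda_s|\le\xi_s,\qquad G_s\le\min\{G_{s+1},\,g_{s+1}(a'_{s+1})\}+2\xi_s\quad(s<S).\tag{18}$$

Consider a stage $u$ in which $i$ is active, and put $\ell_u=\theta^*-3y_{i,u}-X_u$. The index of $k^*$ never falls below $\ell_u$. So while $i$ is open, every search play is made at an index of at least $\ell_u$.

Call a round *bad* if $i$ is open at its start and it is a search play of an arm $k$ with $\theta_k-y_{c(k),u}<\ell_u$. By (12), arm $k$ accounts for at most $V_{k,u}/y_{c(k),u}$ bad rounds. There are therefore at most $B_u$ bad rounds in total.

Say that stage $u$ *fails* if the round it draws is bad. Given $\mathcal T$ and everything before the draw, this has probability at most $B_u/L_u$. If $i$ is also active in stage $u+1$, then Cauchy–Schwarz and (13) give
$$\Pr[\text{stages }u+1\text{ and }u\text{ both fail}]\le\frac{\mathbb E[B_{u+1}B_u]}{L_{u+1}L_u}\lesssim\Big(\frac{16}{81}\Big)^u.\tag{19}$$

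Suppose that $i$ is open at the end of stage $u$ and that the stage does not fail. If the drawn round is a search play, then $g_u(a'_u)\le\theta^*-\ell_u$. If it is a default play, then $\lambda_u>\ell_u$, and so $G_u\le\theta^*-\ell_u+\xi_u$. In either case, iterating (18) gives
$$G_s\le3^{u+1}x_i+X_u+2\sum_{v\le u}\xi_v\qquad\text{for all }s<u.\tag{20}$$

Now fix $s$ and let $u_0=s+\sigma+1$. For each $u\ge u_0$ we define an event $\Omega_u$ and a bound $\Gamma_u$.

- If $3^{u+1}x_i\ge1$, let $\Omega_u$ be the sure event and let $\Gamma_u=2$.
- Otherwise $u+1<S$, because $3^Sx_i\ge1$. Let $\Omega_u$ be the event that $i$ is open at the end of stage $u$ and that stages $u+1$ and $u$ do not both fail. Let $\Gamma_u=3^{u+2}x_i+X_u+X_{u+1}+2\sum_{v\le u+1}\xi_v$.

In both cases $G_s\le\Gamma_u$ on $\Omega_u$, in the second case by (20). By (11) and (14), $\|\Gamma_u\|_4\lesssim3^ux_i$. By (15) and (19), $\Pr[\Omega_u^c]\lesssim(16/81)^{u-u_0}$.

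Considering the least $u\ge u_0$ for which $\Omega_u$ occurs, and applying Hölder's inequality, we get
$$\mathbb EG_s\le\mathbb E\Gamma_{u_0}+\sum_{u\ge u_0}\|\Gamma_{u+1}\|_4\Pr[\Omega_u^c]^{3/4}\lesssim3^{u_0}x_i\sum_{v\ge0}\Big(\frac89\Big)^v .$$
This proves (17).

**Step 4:** Let $\mathrm{Reg}_s$ be the sum of the gaps of the arms played in the Search part of stage $s$. The first comparison costs at most 2. The challenger comes from a uniformly drawn round, so the comparison of a stage $s<S$ has expected cost at most
$$4L_{s+1}\mathbb EG_{s+1}+4\,\mathbb E\,\mathrm{Reg}_{s+1}.$$

Let $\Lambda_{j,s}$ be the sum of $\lambda_s-\theta_k$ over the search plays of cluster $j$ in stage $s$. By (18),
$$\mathrm{Reg}_s\le L_s(G_s+\xi_s)+\sum_{j\text{ active}}\Lambda_{j,s}.$$

First consider the stages in which $j$ is charged. Each play is chosen before its reward is seen, so the expected sum of $\Lambda_{j,s}$ over these stages equals the expected final debt. This is at most $b_j+1$. A cluster that can be charged has $b_j\ge\sqrt{N_{j,s}}\ge1$, so the contribution is at most $2b_j$.

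When $j$ is active but not charged, (12) gives
$$\Lambda_{j,s}\le W_{j,s}\le\mathbb EW_{j,s}+|W_{j,s}-\mathbb EW_{j,s}| .$$
By (13) and (9), the last term has mean $\lesssim\sqrt{N_{j,s}}\le3^{-s}b_j$. The other term is $\lesssim y_{j,s}N_{j,s}$, and there are two cases.

- If $y_{j,s}^2N_{j,s}<1$, then $y_{j,s}N_{j,s}\le\sqrt{N_{j,s}}\le3^{-s}b_j$.
- Otherwise $j$ is the single cluster $c(a_s)$. Then $y_{j,s}\le G_s$ and $N_{j,s}\le L_s$, so $y_{j,s}N_{j,s}\le L_sG_s$.

Collecting terms and using (11) and (17), the expected regret is at most a constant times
$$1+\sum_sL_s\,\mathbb E[G_s+\xi_s]+\sum_jb_j\ \lesssim\ Tx_i(\eta)\sum_{s\ge0}\Big(\frac34\Big)^s+\sum_jb_j .\qquad∎$$

**Comparing Theorems 1 and 2:** Every algorithm is matched by HCB with a suitable plan, simultaneously for all clusters and all overlaps, up to a universal factor and an additive $O(\sqrt T)$. So although a profile consists of $C$ functions of $\eta$, each optimal profile is described by $2C$ numbers. The theorems do not describe guarantees below $\sqrt T$, which can be possible for a one-arm cluster or with more than $T$ historical observations per arm.

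## 6 Consequences for Clustering and Hedging

By Theorem 1, there is a universal constant $\kappa_1$ such that the plan of any algorithm satisfies
$$R_i(\eta)\le\tau\ \text{ and }\ \sqrt T\le\tau<T/\kappa_1\quad\Longrightarrow\quad Tx_i(\eta)+\sum_jb_j\le\kappa_1\tau.\tag{21}$$

Without history, a plan amounts to time shares $p_i=K_i/(Tx_i^2)$ with $\sum_ip_i\le1$, and budgets $b_i\ge\sqrt{p_iT}$. Solving (3) gives
$$\Phi_i(\eta)\asymp\min\left\{T,\ \sqrt{\frac{K_iT}{p_i}}+T\min\Big\{\sqrt{\frac{K_i\eta}{b_i}},\frac{K_i}{b_i}\Big\}+\sum_jb_j\right\}.\tag{22}$$

**What a Tight Clustering Is Worth:** The first consequence compares the two extremes of clustering quality.

**Corollary 4 (Square-Root Law).** *Suppose there is no history, and let $\sqrt T\le\tau_i<T/\kappa_1$ for all $i$. If an algorithm has $R_i(0)\le\tau_i$ for all $i$, then*
$$\sum_j\frac{K_jT}{\tau_j^2}\lesssim1\qquad\text{and}\qquad\sum_j\frac{\sqrt{K_j}\,T}{\tau_j}\lesssim\min_i\tau_i.\tag{23}$$
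*Conversely, if (23) holds, then HCB achieves $R_i(0)\lesssim\tau_i$ for all $i$. The same two statements hold for $R_i(1)$, with (23) replaced by $\sum_jK_jT/\tau_j\lesssim\min_i\tau_i$.*

*Proof.* By (21), $x_j\lesssim\tau_j/T$ and $\sum_jb_j\lesssim\min_i\tau_i$. So (23) follows from (2). For $\eta=1$, (21) gives $x_j(1)\le\kappa_1\tau_j/T<1$, and then (3) gives $b_j\gtrsim K_jT/\tau_j$.

For the converses, let $x_j$ be a large enough constant multiple of $\tau_j/T$. Take $b_j=\sqrt{K_j}/x_j$ for $\eta=0$, and $b_j=K_j/x_j$ for $\eta=1$. Both choices are plans, since the condition for $\eta=1$ implies the first inequality of (23). Now apply Theorem 2. ∎

The condition for $\eta=1$ is Lattimore's. Tightness replaces $K_j$ in it by $\sqrt{K_j}$, and no algorithm can reduce this to 1. The time constraint then becomes a separate condition.

The plan $x_i=\sqrt{CK_i/T}$, $b_i=\sqrt{T/C}$ is valid for every history and gives
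$$R_i(0)\lesssim\sqrt{CK_iT}.\tag{24}$$
So a bound of the kind that Bouneffouf et al. asked for does exist, although we prove it for HCB and not for HUCBC. As Jedor et al. observed, clusters of equal size rule out any smaller function of $C$ and $K_i$.

**The Price of Hedging:** An ideal version of META would keep (24) under tight clustering and $\sqrt{KT}$ under every clustering. Without history, this is possible only if no cluster is much smaller than average.

**Corollary 5.** *Suppose there is no history and $T>\kappa_1^2K^{3/2}$. Let $K_{\min}=\min_iK_i$. Consider the values $\rho\ge1$ for which one algorithm has $R_i(0)\le\rho\sqrt{CK_iT}$ and $R_i(1)\le\rho\sqrt{KT}$ for all $i$. Their infimum is of order*
$$\rho_0=\Big(\frac K{CK_{\min}}\Big)^{1/4}.$$

*Proof.* For the lower bound we may assume $\rho\le\rho_0$, so that $\rho\sqrt{KT}<T/\kappa_1$. Applying (21) to a smallest cluster with $\eta=0$ gives $\sum_jb_j\lesssim\rho\sqrt{CK_{\min}T}$. Applying it to each $j$ with $\eta=1$ gives $b_j\gtrsim K_jT/(\rho\sqrt{KT})$. Hence $\sqrt{KT}/\rho\lesssim\rho\sqrt{CK_{\min}T}$, that is, $\rho\gtrsim\rho_0$.

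For the upper bound, let $\beta=\sqrt{KT}/\rho_0=\rho_0\sqrt{CK_{\min}T}$, and take
$$p_j=\frac1{2C}+\frac{K_j}{2K},\qquad b_j=\sqrt{p_jT}+\frac{K_j}K\beta .$$
Then $\sum_jb_j\le\sqrt{CT}+\beta$. By (22), $\Phi_i(0)\lesssim\sqrt{CK_iT}+\beta$ and $\Phi_i(1)\lesssim\sqrt{KT}+KT/\beta$. ∎

**History Makes Hedging Cheap:** We finish with the example from the introduction.

**Corollary 6.** *Let $A_1$ have two arms with no history, and let $A_2$ have $K_2$ arms with $H$ historical observations each. Fix a large enough constant $\kappa_2$, and let $K_2$ and $T/K_2^2$ be large enough. Put $q=\min\{K_2,\eta\sqrt T\}$. Among algorithms with $R_1(0)\le\kappa_2\sqrt T$, the infimum of $R_2(\eta)$ is, up to factors depending only on $\kappa_2$,*
$$\sqrt{K_2T(1+q)}\quad\text{if }H=0,\qquad\qquad\sqrt{K_2T\log(2+q)}\quad\text{if }H=\lceil T/K_2\rceil .$$
*In each case, one algorithm attains this order for all $\eta$.*

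*Proof.* Let $\bar x$ be the least $x$ with $N_2(x)\le T$ and $\min\{\eta,x\}N_2(x)\le\sqrt T$. Substitute $x=v\sqrt{K_2/T}$ and $h=HK_2/T$. The two conditions become
$$v^2e^{hv^2}\ge1,\qquad\text{and}\qquad v^2e^{hv^2}\ge\eta\sqrt T\ \ \text{or}\ \ v^2e^{2hv^2}\ge K_2 .$$
The least solution has $v^2\asymp1+q$ if $h=0$, and $v^2\asymp\log(2+q)$ if $h\in[1,2]$. So the claimed orders are those of $T\bar x$, and $\sqrt{K_2T}\lesssim T\bar x\le T$.

By (21), the plan of any admissible algorithm has $b_2\le\kappa_1\kappa_2\sqrt T$. By (1)–(3), its $x_2(\eta)$ is then at least a constant times $\bar x$. Theorem 1 gives the lower bound, and the additive $\sqrt T$ is absorbed because $K_2$ is large.

For the upper bound, apply Theorem 2 with $x_1=2/\sqrt T$, $x_2=\sqrt{2K_2/T}$ and $b_1=b_2=\sqrt T$. This plan has $\Phi_1(0)\le4\sqrt T$ and $x_2(\eta)\le\max\{x_2,\bar x\}\lesssim\bar x$. ∎

At $\eta=0$ both expressions are of order $\sqrt{K_2T}$, so this history gains only a constant factor when the clustering is tight. At $\eta=1$ it lowers the regret from $K_2\sqrt T$ to $\sqrt{K_2T\log K_2}$.

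## 7 Conclusions

We characterized the worst-case guarantees, of order $\sqrt T$ and above, that can be obtained from a given clustering and history. Each cluster needs a share of the horizon and a loss budget, and no algorithm improves on the best use of these by more than a constant factor. Two questions remain: 1) Which profiles are achievable when the horizon is unknown, or when gap-dependent logarithmic regret is also required? 2) What replaces the square-root law for contextual bandits with clustered arms?
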